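\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Lm}{L^{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ham}{\mathrm{Ham}}

\title{The Minimax Label Complexity of\\ Agnostic Multi-Group Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-group active learning, a learner selectively labels examples from $G$ distributions in order to come within $\eps$ of the best worst-group error $\nu$ in a class of VC-dimension $d$. With $\theta$ denoting the largest disagreement coefficient of a group, Rittler and Chaudhuri showed that $\tO(Gd\theta^2(1+\nu^2/\eps^2)+G/\eps^2)$ labels suffice. Zhang and Zhou lowered this to $\tO((d+G)\theta(1+\nu^2/\eps^2)+G\nu/\eps^2)$ using randomized classifiers. We determine the optimal dependence on all five parameters, up to logarithmic factors. For $G\ge2$ and $\nu\gtrsim\eps$, the minimax label complexity is
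\[
\tilde\Theta\big(d\nu^2/\eps^2+G\nu/\eps^2+(d+G)\theta\nu/\eps\big).
\]
In particular, $\theta$ need not multiply $1/\eps^2$. If the output must be a single member of the class, the answer is instead $\tilde\Theta(Gd\nu^2/\eps^2+G\nu/\eps^2+Gd\theta\nu/\eps)$. Our algorithms are not told $\nu$ or $\theta$. They rest on an importance sampler, shared by all groups, that learns where to request labels while it estimates errors.
\end{abstract}

\section{Introduction}

A classifier that serves several populations is often judged by the population on which it does worst. Rittler and Chaudhuri \cite{RC} asked how many labels are needed to optimize this criterion when unlabeled data is free and the learner chooses what to label. They gave the first consistent algorithm for the problem. Zhang and Zhou \cite{ZZ} later replaced the product $Gd$ in its guarantee by a sum, and removed one of two factors of the disagreement coefficient $\theta$.

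The remaining factor matters. It appears in the term $d\theta\nu^2/\eps^2$, and $\theta$ can be of order $1/\nu$, in which case this term is the passive rate $d\nu/\eps^2$. For one distribution, Hanneke \cite{H25} showed how to remove it. With many groups there is a further difficulty: the learner must find good hypotheses for a long, adaptively chosen sequence of mixtures of the groups, and cannot afford new labels for each mixture.

We handle this by estimating the errors of \emph{all} reasonably good hypotheses from one importance-weighted sample. Every hypothesis carries a weight, which grows when its error estimate accumulates variance. A point is labeled with probability equal to the weighted fraction of hypotheses that differ there from a reference classifier, subject to a small floor. A potential argument controls all the variances at once, whatever the order in which groups are sampled.

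Combined with a game between hypotheses and groups, this sampler finds an $\eps$-optimal mixture of hypotheses with
\[
\tO\left(\frac{d\nu^2}{\eps^2}+\frac{G\nu}{\eps^2}+(d+G)\,\theta\Big(1+\frac\nu\eps\Big)\right)
\]
labels (Theorem \ref{thm:main}). Used separately on each group, it improves the main theorem of \cite{RC} in its original form, where the output is a single hypothesis (Theorem \ref{thm:proper}). We then show that every term in both bounds is necessary (Theorem \ref{thm:lower}).

\section{Related Work}

\subsection{Multi-Group Learning}

Learning from several distributions with on-demand labeled samples goes back to \cite{BHPQ}, and was treated as a zero-sum game in \cite{HJZ}. For VC classes, $\tilde\Theta((d+G)/\eps^2)$ samples are necessary and sufficient when the output may be randomized \cite{ZZCDL,Peng}. Returning a single hypothesis can require $\Omega(Gd/\eps^2)$ samples \cite{ZZCDL}. Our game follows Zhang, Zhan, Chen, Du and Lee \cite{ZZCDL}, who run Hedge over the groups and enlarge a group's sample only when its weight grows. Their key lemma bounds the sum of the largest weights that the groups ever attain. We need a version of it for small losses, and give a short proof by dyadic chaining.

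The best previous active bounds are those of \cite{ZZ}; see Table \ref{tab}. That paper also proves that $\tilde\Theta((d+G)\theta)$ is the optimal rate when $\nu\le\eps/100$, that proper learners need $\Omega(G\nu/\eps^2)$ labels when $\eps$ is small compared with $\nu$, and that $\tO((d+G)(\nu+\eps)/\eps^2)$ passive samples suffice. We adopt its plan of first locating the optimum coarsely and then refining, and our first stage adapts its algorithm for large $\eps$.

\begin{table}[t]
\caption{Label complexity for $G\ge2$ and $\nu\gtrsim\eps$, omitting logarithmic factors.}
\label{tab}
\centering
\begin{tabular}{lll}\toprule
Source & Output & Labels\\\midrule
Rittler and Chaudhuri \cite{RC} & proper & $Gd\theta^2\nu^2/\eps^2+G/\eps^2$\\[1mm]
Theorem \ref{thm:proper} (tight) & proper & $Gd\nu^2/\eps^2+G\nu/\eps^2+Gd\theta\nu/\eps$\\\midrule
Zhang and Zhou \cite{ZZ} & randomized & $(d+G)\theta\nu^2/\eps^2+G\nu/\eps^2$\\[1mm]
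Theorem \ref{thm:main} (tight) & randomized & $d\nu^2/\eps^2+G\nu/\eps^2+(d+G)\theta\nu/\eps$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Active Learning}

For one distribution, disagreement-based methods use $\tO(d\theta(1+\nu^2/\eps^2))$ labels \cite{H07,DHM}, against a lower bound of $\Omega(d\nu^2/\eps^2)$ \cite{Kaa,BDL}. Hanneke \cite{H25} matched the lower bound in the leading term by isolating a region of high variance and labeling it more densely. That insight motivates our sampler, though the mechanism is different. His bound has no logarithms in its leading term and has a lower-order term controlled by the star number. We do not recover these two features.

Importance weighting for active learning was developed in \cite{BDL}. Choosing query probabilities to control the variance for every hypothesis appears in \cite{HAHLS}. Our weight update resembles the Soft-Bayes rule for mixtures of experts \cite{OLL}.

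\section{Preliminaries}

\subsection{Learning Problem}

There are distributions $D_1,\dots,D_G$ on $\mathcal X\times\{-1,1\}$, with marginals $P_g$ on $\mathcal X$, and a class $\cH$ of VC-dimension at most $d$, where $d\ge1$. Write
\[
L_g(h)=D_g(h(x)\ne y),\qquad \Lm(h)=\max_g L_g(h),\qquad \nu=\min_{h\in\cH}\Lm(h).
\]
As in \cite{RC}, the minimum is attained by some $h^*$, and all sets that we consider are measurable. For a distribution $\pi$ over classifiers, let $\Lm(\pi)=\max_g\E_{h\sim\pi}L_g(h)$. An output is \emph{$\eps$-optimal} if its value of $\Lm$ is at most $\nu+\eps$. A learner is \emph{proper} if it returns a single member of $\cH$.

Let $\rho_g(h,h')=P_g(h\ne h')$ and $\rho=\max_g\rho_g$, and let $B_g(h,s)=\{h'\in\cH:\rho_g(h,h')\le s\}$. For $V\subseteq\cH$, let $\Delta(V)$ be the set of points on which two members of $V$ differ. We use the disagreement coefficient of \cite{RC}, with the usual convention that it is at least one:
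\[
\theta=\max\Big\{1,\ \max_g\sup_{h\in\cH}\sup_{s\ge2\nu+\eps}\frac{P_g(\Delta(B_g(h,s)))}{s}\Big\}.
\]
Our upper bounds use only the consequence
\begin{equation}\label{eq:theta}
V\subseteq B_g(h^*,s)\quad\Longrightarrow\quad P_g(\Delta(V))\le\theta\,(s+2\nu+\eps),
\end{equation}
so they also hold for the smaller coefficient centered at $h^*$.

\subsection{Active Learning Model}

The learner draws unlabeled points from any $P_g$ at no cost. It pays one unit for each independent draw of a label from $D_g(\cdot\mid x)$. As in the main algorithm of \cite{RC}, it may evaluate probabilities under the marginals, which involves no labels. We do not restrict computation. Throughout, $\eps,\delta\in(0,1/2)$, and $\tO$ hides a fixed power of $\log(G/(\eps\delta))$. The letter $C$ denotes a sufficiently large absolute constant.

\section{Challenges in Removing the Disagreement Coefficient}

\subsection{Background on Localization}

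Disagreement-based methods cheaply find a classifier with error $O(\nu+\eps)$. The expensive task is to choose among its neighbors.

\begin{definition}
A \emph{local problem} $(V,c,r)$ consists of a finite set $V\subseteq\cH$, a center $c\in V$, and a radius $r>0$ such that $\rho(h,c)\le r$ for all $h\in V$. It is \emph{accurate} if $\Lm(c)\le r$. We write
\[
A_h=\{x:h(x)\ne c(x)\},\qquad \mu_g(A)=D_g(x\in A,\ y\ne c(x)),\qquad p=\max_gP_g(\Delta(V)).
\]
\end{definition}

On $A_h$, exactly one of $h$ and $c$ errs. Hence
\begin{equation}\label{eq:decomp}
L_g(h)=L_g(c)+P_g(A_h)-2\mu_g(A_h).
\end{equation}
The first term is one number per group, and the second is known. The dependence on $d$ comes from estimating the third term for all $h$.

\subsection{Uniform Labeling in the Disagreement Region: Too Expensive}

\begin{example}
Take one group, and let the nonempty sets $A_h$ be $\theta$ disjoint sets $A_1,\dots,A_\theta$ of mass $\nu$, with $\sum_i\mu(A_i)=\nu$. With $n_i$ labels in $A_i$, the estimate of $\mu(A_i)$ has variance about $\nu\mu(A_i)/n_i$. If $n$ labels are spread evenly but the errors of $c$ fall in a few of the sets, this is about $\theta\nu^2/n$. Taking $n_i$ proportional to $\mu(A_i)$ makes it $\nu^2/n$ for every $i$. The learner does not know these proportions, however. Merely noticing that $\mu(A_i)\ge\eps$ takes about $\nu/\eps$ labels in $A_i$, or $\theta\nu/\eps$ in all.
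\end{example}

The example suggests the rate $\nu^2/\eps^2+\theta\nu/\eps$. To obtain it in general, we must learn the allocation when the sets overlap arbitrarily, and without paying a factor of $d$ for each group.

\section{General Agnostic Multi-Group Learning}

\subsection{An Agnostic Algorithm}

The algorithm has three layers. All of them use the confidence parameter $\delta_0=(\eps\delta/G)^{C}$.

The innermost layer is the sampler in Algorithm \ref{alg:draw}. Each call produces an unbiased estimate $Z(h)$ of $\mu_g(A_h)$ for every $h$. Whatever the weights are, a call requests a label with probability at most $r+\tau p$, since every $A_h$ has mass at most $r$. The weights can therefore move labels toward high-variance hypotheses at no extra cost. We write $n_g$ for the number of calls made so far on group $g$, and $\hat\mu_g(h)$ for the average of $Z(h)$ over those calls.

\begin{algorithm}[ht]
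\caption{Sampler for $(V,c,r)$ with floor $\tau\in(0,1]$}\label{alg:draw}
\begin{algorithmic}[1]
\State Initially $W(h)=1$ for all $h\in V$. The weights are shared by all groups.
\Procedure{Draw}{$g$}
\State Draw $x\sim P_g$. If $x\notin\Delta(V)$, \Return $Z\equiv0$.
\State $a\gets\sum_hW(h)\one[x\in A_h]\big/\sum_hW(h)$, \quad $q\gets\max\{\tau,a\}$
\State With probability $q$, request a label $y\sim D_g(\cdot\mid x)$.
\State $z\gets\one[\text{a label was requested and }y\ne c(x)]$
\State For all $h\in V$: $Z(h)\gets z\one[x\in A_h]/q$ and $W(h)\gets W(h)(1+\tau^2Z(h)^2)$
\State \Return $Z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The middle layer, Algorithm \ref{alg:solve}, solves a local problem to accuracy $\alpha\le\min\{r,1\}$. It runs Hedge over the groups and computes best responses from the sampler's estimates. Its parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
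\beta=\frac\alpha6,\quad \eta=\frac\beta{2r},\quad \kappa=\ln\frac{2G}{\delta_0},\quad T=\Big\lceil\frac{\kappa}{\eta\beta}\Big\rceil,\quad J=\lceil\log_2T\rceil,\quad K=48(J+1)^2\kappa,\\
\tau=\frac{\beta}{32Kr},\quad \Lambda=\ln\frac{2^{G+1}|V|}{\delta_0},\quad M=\frac{\Lambda}{\tau^2r},\quad N=\frac M{2K}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{$\textsc{Solve}(V,c,r,\alpha)$}\label{alg:solve}
\begin{algorithmic}[1]
\For{up to $\lceil\log_2(1/\delta_0)\rceil$ independent attempts}
\State Start a new sampler with floor $\tau$. Let $w^1$ be uniform on $[G]$.
\For{$t=1,\dots,T$}
\State If $\sum_g\lceil N\max_{s\le t}w_g^s\rceil>M$, abort this attempt.
\State For each $g$, call $\textsc{Draw}(g)$ until $n_g\ge Nw_g^t$.
\State $h_t\gets\argmin_{h\in V}\sum_gw_g^t\big(P_g(A_h)-2\hat\mu_g(h)\big)$
\State For each $g$, draw a fresh \emph{feedback example} $(x,y)\sim D_g$ and set $\ell_g^t\gets\one[h_t(x)\ne y]$.
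\State $w_g^{t+1}\gets w_g^te^{\eta\ell_g^t}\big/\sum_{g'}w_{g'}^te^{\eta\ell_{g'}^t}$ for each $g$
\EndFor
\State \Return the uniform mixture $\pi$ of $h_1,\dots,h_T$
\EndFor
\State \Return $c$
\end{algorithmic}
\end{algorithm}

The outer layer, Algorithm \ref{alg:main}, first halves the radius repeatedly to find a center $c$ with error $O(\nu+\eps)$. Since $\nu$ is unknown, the halving may continue below the noise level. This does no harm, because the sets $V_j$ are nested. A cheap test then either certifies $c$ or shows that $\nu>\eps/100$. In the second case we can afford to estimate $\Lm(c)$ and solve one last local problem.

\begin{algorithm}[ht]
\caption{General Agnostic Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State $\eps^\circ\gets\eps/1000$, \ $I\gets\lceil\log_2(1/\eps^\circ)\rceil$, \ $r_j\gets2^{-j}$ for $0\le j\le I$
\State Let $V_0\subseteq\cH$ be a maximal set with pairwise $\rho$-distances above $\eps^\circ$. Pick any $c_0\in V_0$.
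\For{$j=0,\dots,I-1$}
\State $\pi\gets\textsc{Solve}(V_j,c_j,2r_j,r_j/8)$, using $c_j(x)$ as a free label for every $x\notin\Delta(V_j)$
\State $c_{j+1}\gets\argmin_{h\in V_j}\max_g\E_{h'\sim\pi}\rho_g(h,h')$
\State $V_{j+1}\gets\{h\in V_j:\rho(h,c_{j+1})\le r_{j+1}\}$
\EndFor
\State $c\gets c_I$
\For{$g\in[G]$ and $s\in\{\eps,2\eps,4\eps,\dots\}\cap(0,1]$}
\State Draw $\lceil C\ln(1/\delta_0)/s\rceil$ points from $P_g$, and label those in $R_{g,s}=\Delta(B_g(c,2s))$.
\State $e_{g,s}\gets$ the fraction of all these points that lie in $R_{g,s}$ and are misclassified by $c$
\EndFor
\State If $e_{g,s}\le0.45s$ for all $g$ and $s$, \Return $c$.\label{line:test}
\State For each $g$, let $\hat L_g$ be the error of $c$ on $\lceil C\ln(1/\delta_0)/\eps\rceil$ labeled examples from $D_g$.
\State $r\gets4\max_g\hat L_g+3\eps$, \quad $V\gets\{h\in V_0:\rho(h,c)\le r\}$
\State \Return $\textsc{Solve}(V,c,r,\eps/2)$\label{line:last}
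\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

\begin{theorem}\label{thm:main}
For every $\cH$ and $D_1,\dots,D_G$, with probability at least $1-\delta$, Algorithm \ref{alg:main} returns a distribution $\pi$ over $\cH$ with $\Lm(\pi)\le\nu+\eps$, and requests
\[
\tO\left(\frac{d\nu^2}{\eps^2}+\frac{G\nu}{\eps^2}+(d+G)\,\theta\Big(1+\frac\nu\eps\Big)\right)
\]
labels. If $\nu\le\eps/100$, then on the same event it returns a single hypothesis and requests only $\tO((d+G)\theta)$ labels.
\end{theorem}

The last sentence recovers the rate of \cite{ZZ} for nearly realizable problems. All proofs are in the Appendix.

\subsection{Comparison to Earlier Upper Bounds}

Up to logarithms, Theorem \ref{thm:main} is never worse than the bound of \cite{ZZ} in Table \ref{tab}. For $\nu\ge\eps$, it divides the coefficient of $d$ by a factor of order $\min\{\theta,\nu/\eps\}$.

Moreover, $\theta(\nu+\eps)\le2$ always holds. So for every VC class and all distributions,
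\[
\tO\big(d\nu^2/\eps^2+G\nu/\eps^2+(d+G)/\eps\big)
\]
labels suffice. The coefficient of $d/\eps^2$ is $\nu^2$, compared with $\nu$ in passive learning, with no assumption on the disagreement coefficient. For instance, if $\nu=\sqrt\eps$ and $\theta\approx1/\nu$, the earlier active and passive bounds both charge $\eps^{-3/2}$ per dimension, while ours charges $\eps^{-1}$.

\section{Proper Learning}

\subsection{Algorithm}

To return a single hypothesis, we replace line \ref{line:last} of Algorithm \ref{alg:main} by the following steps. Set $\tau=\eps/(128r)$ and $M=\ln(4|V|/\delta_0)/(\tau^2r)$. For each group $g$, start a separate sampler with floor $\tau$ and call $\textsc{Draw}(g)$ exactly $\lfloor M\rfloor$ times. Let $\tilde L_g$ be the error of $c$ on $\lceil Cr\ln(1/\delta_0)/\eps^2\rceil$ fresh labeled examples from $D_g$. Return
\[
\hat h=\argmin_{h\in V}\max_g\big(\tilde L_g+P_g(A_h)-2\hat\mu_g(h)\big).
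\]

\subsection{Guarantees}

\begin{theorem}\label{thm:proper}
For every $\cH$ and $D_1,\dots,D_G$, with probability at least $1-\delta$, this algorithm returns $\hat h\in\cH$ with $\Lm(\hat h)\le\nu+\eps$, and requests
\[
\tO\left(Gd\Big(\frac{\nu^2}{\eps^2}+\frac{\theta\nu}\eps\Big)+\frac{G\nu}{\eps^2}+(d+G)\theta\right)
\]
labels. If $\nu\le\eps/100$, the bound is $\tO((d+G)\theta)$.
\end{theorem}

This has the same model and the same kind of output as Theorem 1 of \cite{RC}. It removes the factor $\theta^2$ from the term $Gd\theta^2\nu^2/\eps^2$, and multiplies the term $G/\eps^2$ by $\nu$.

\section{Lower Bounds}

Fix target values $\bar\nu\ge0$ and $\bar\theta\ge1$. Call a family of $G$-group problems \emph{admissible} if its members share their marginals and a class of VC-dimension at most $d$, and each has $\bar\nu\le\nu\le C\bar\nu$ and $\theta\le C\bar\theta$. A learner, which may know the family, \emph{solves} it with $n$ labels if on every member, with probability at least $0.9$, it requests at most $n$ labels and its output is $\eps$-optimal.

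\begin{theorem}\label{thm:lower}
Let $d\ge1$, $G\ge2$ and $\bar\theta(\bar\nu+\eps)\le1/C$.
\begin{enumerate}
\item[(a)] There is an admissible family for which every learner, even one that outputs an arbitrary randomized classifier, needs
\[
\Omega\left(\frac{d\bar\nu^2}{\eps^2}+\frac{G\bar\nu}{\eps^2}+(d+G)\,\bar\theta\Big(1+\frac{\bar\nu}\eps\Big)\right)
\]
labels if $\bar\nu>\eps/100$, and $\Omega((d+G)\bar\theta)$ labels otherwise.
\item[(b)] If $\bar\nu>\eps/100$ and $d\ge C\ln(G/\eps)$, there is an admissible family for which every proper learner needs $\Omega\big(Gd(\bar\nu^2/\eps^2+\bar\theta\bar\nu/\eps)\big)$ labels.
\end{enumerate}
\end{theorem}

Since $\theta(\nu+\eps)\le2$ for every problem, the hypothesis covers the whole parameter range up to constants. When $d<C\ln(G/\eps)$, part (a) already gives the bound of part (b) up to a logarithm. Thus Theorems \ref{thm:main} and \ref{thm:proper} are both optimal, up to logarithms and constant-factor changes in $\nu$ and $\theta$. We do not locate the exact ratio $\nu/\eps$ at which the term $G\nu/\eps^2$ first appears.

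Parts of (a) are known. The term $d\nu^2/\eps^2$ is from \cite{Kaa,BDL}. The term $(d+G)\theta$ in the realizable case, and the term $G\nu/\eps^2$ for proper learners, are from \cite{ZZ}. Our terms involving $\theta$ use the familiar difficulty of finding an isolated positive point \cite{HY}. Part (b) is an active counterpart of the passive lower bound in \cite{ZZCDL}, and like it assigns a separate subclass to each group.

\section{Conclusion}

In terms of $d$, $G$, $\theta$, $\nu$ and $\eps$, the label complexity of agnostic multi-group learning is now known up to logarithms, for both proper and randomized outputs. The bounds are minimax, so particular classes may allow better rates. We have not optimized the logarithms, and our algorithms enumerate a cover of $\cH$. It would be interesting to obtain the same rates using only an ERM oracle.

\begin{thebibliography}{99}\small
\bibitem{RC} N. Rittler and K. Chaudhuri. Agnostic multi-group active learning. NeurIPS, 2023. arXiv:2306.01922.
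\bibitem{ZZ} C. Zhang and Y. Zhou. Towards fundamental limits for active multi-distribution learning. COLT, 2025. arXiv:2506.17607.
\bibitem{H25} S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS, 2025.
\bibitem{BHPQ} A. Blum, N. Haghtalab, A. Procaccia and M. Qiao. Collaborative PAC learning. NeurIPS, 2017.
\bibitem{HJZ} N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.
\bibitem{ZZCDL} Z. Zhang, W. Zhan, Y. Chen, S. Du and J. Lee. Optimal multi-distribution learning. COLT, 2024. arXiv:2312.05134.
\bibitem{Peng} B. Peng. The sample complexity of multi-distribution learning. COLT, 2024.
\bibitem{H07} S. Hanneke. A bound on the label complexity of agnostic active learning. ICML, 2007.
\bibitem{DHM} S. Dasgupta, D. Hsu and C. Monteleoni. A general agnostic active learning algorithm. NeurIPS, 2007.
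\bibitem{Kaa} M. K\"a\"ari\"ainen. Active learning in the non-realizable case. ALT, 2006.
\bibitem{BDL} A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. ICML, 2009.
\bibitem{HAHLS} T.-K. Huang, A. Agarwal, D. Hsu, J. Langford and R. Schapire. Efficient and parsimonious agnostic active learning. NeurIPS, 2015.
\bibitem{OLL} L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.
\bibitem{HY} S. Hanneke and L. Yang. Minimax analysis of active learning. JMLR 16, 2015.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory A 69, 1995.
\bibitem{Cuff} P. Cuff. Soft covering with high probability. ISIT, 2016.
\end{thebibliography}

\section{Appendix}

\subsection{Guarantees for the General Agnostic Algorithm}

The upper-bound proofs exclude $O(G\log(1/\eps)\log(1/\delta_0))$ bad events. Each has probability at most $\delta_0$, conditionally on the history before the step it concerns. By the choice of $\delta_0$, their union has probability at most $\delta$. ``With high probability'' means outside this union.

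To count labels we use the following fact. If a sequence of indicators has conditional means whose sum is surely at most $B$, then their sum $S$ satisfies $\E e^{S}\le e^{(e-1)B}$, and so
\begin{equation}\label{eq:count}
\Pr\big(S>2B+\ln(1/\delta_0)\big)\le\delta_0 .
\end{equation}

We begin with the sampler.

\begin{lemma}\label{lem:sampler}
Let $(V,c,r)$ be a local problem, $\tau\in(0,1]$, $\Lambda=\ln(2^{G+1}|V|/\delta_0)$ and $M=\Lambda/(\tau^2r)$. Suppose \textsc{Draw} is called at most $M$ times, each time on a group chosen from the past in any way.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta_0$, it requests $O(\Lambda/\tau^2+\Lambda p/(\tau r))$ labels.
\item[(b)] If the problem is accurate, then with probability at least $1-\delta_0$, at all times and for all $h\in V$,
\[
\sum_{g:\,n_g>0}n_g\,|\hat\mu_g(h)-\mu_g(A_h)|\le4\tau rM .
\]
\end{enumerate}
\end{lemma}

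\begin{proof}
By adding calls, assume there are exactly $\lfloor M\rfloor$. Index the quantities in call $i$ by $i$, and let $\E_i$ condition on everything before $x_i$ is drawn, including the group $g_i$. When $x_i\notin\Delta(V)$, put $z_i=a_i=0$ and $q_i=\tau$.

The mean $\E_ia_i$ is a weighted average of the numbers $P_{g_i}(A_h)\le r$. So call $i$ requests a label with conditional probability at most $r+\tau p$, and (a) follows from \eqref{eq:count}.

For (b), we first bound the sums of squares. Let $\Phi_i$ be the total weight after call $i$, so that $\Phi_0=|V|$. Since $a_i\le q_i$,
\[
\frac{\Phi_i}{\Phi_{i-1}}=1+\tau^2\frac{z_ia_i}{q_i^2}\le1+\tau^2\frac{z_i}{q_i},
\qquad\text{and}\qquad
\E_i\frac{z_i}{q_i}=\mu_{g_i}(\Delta(V))\le L_{g_i}(c)\le r .
\]
Hence $\E\Phi_{\lfloor M\rfloor}\le|V|e^{\tau^2rM}=|V|e^\Lambda$. By Markov's inequality, $\Phi_{\lfloor M\rfloor}\le e^{2\Lambda}$ with probability at least $1-\delta_0/2$. We have $\tau Z_i(h)\in[0,1]$, and $u\le2\ln(1+u)$ on $[0,1]$. So on this event the final weights satisfy
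\begin{equation}\label{eq:squares}
\tau^2\sum_iZ_i(h)^2\le2\ln W(h)\le4\Lambda\qquad\text{for all }h\in V.
\end{equation}

Now fix $h$ and $\sigma\in\{-1,1\}^G$. Put $b_i=\sigma_{g_i}\tau/2$ and $m_i=\E_iZ_i(h)=\mu_{g_i}(A_h)$. As $e^{u-u^2}\le1+u$ for $|u|\le1/2$,
\[
\E_i\exp\big(b_iZ_i(h)-b_i^2Z_i(h)^2\big)\le1+b_im_i\le e^{b_im_i}.
\]
Thus $\exp\sum_{i\le n}\big(b_i(Z_i(h)-m_i)-\tau^2Z_i(h)^2/4\big)$ is a nonnegative supermartingale in $n$, starting at one. By Ville's maximal inequality, the probability that it ever exceeds $e^\Lambda$ is at most $e^{-\Lambda}$. A union bound over $(h,\sigma)$ costs $\delta_0/2$. Together with \eqref{eq:squares}, this gives, at all times and for all $h$ and $\sigma$,
\[
\frac\tau2\sum_g\sigma_gn_g\big(\hat\mu_g(h)-\mu_g(A_h)\big)\le2\Lambda .
\]
Maximize over $\sigma$, and note that $4\Lambda/\tau=4\tau rM$.
\end{proof}

Next we analyze the game. For a probability vector $w$ on $[G]$, let $L_w=\sum_gw_gL_g$ and $f(w)=\min_{h\in V}L_w(h)$. Let $v=\max_wf(w)$. Every distribution $\pi$ on $V$ satisfies $v\le\Lm(\pi)$; in particular $v\le\min_{h\in V}\Lm(h)$.

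Part (b) below is our version of the trajectory bound of \cite{ZZCDL}. As in that paper, we control the relative entropy between iterates. We then conclude with the Rademacher--Menshov chaining argument, on a randomly shifted grid.

\begin{lemma}\label{lem:game}
Let $(V,c,r)$ be accurate, and use the parameters \eqref{eq:params}. Run the feedback and weight updates of Algorithm \ref{alg:solve} for $T$ rounds, with any rule that chooses $h_t\in V$ before the feedback of round $t$ and surely satisfies
\begin{equation}\label{eq:br}
L_{w^t}(h_t)\le f(w^t)+\beta .
\end{equation}
Let $\pi$ be the uniform mixture of $h_1,\dots,h_T$. Then
\begin{enumerate}
\item[(a)] $\Lm(\pi)\le v+6\beta$ with probability at least $1-\delta_0$;
\item[(b)] $\E\sum_g\max_{t\le T}w_g^t\le K/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\eta\le1$, that $1\le\kappa\le\eta\beta T\le2\kappa$, and that $\eta L_g(h)\le2\eta r=\beta$ for $h\in V$. Let $\psi_t=\ln\sum_gw_g^te^{\eta\ell_g^t}$, so that
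\begin{equation}\label{eq:update}
\ln w_g^{t+1}=\ln w_g^t+\eta\ell_g^t-\psi_t .
\end{equation}
Let $\E_t$ condition on everything before the feedback of round $t$. Each $\ell_g^t$ is then Bernoulli with mean $L_g(h_t)$. From $e^{\pm\eta}-1\le\pm\eta+\eta^2$ and \eqref{eq:br}, we get
\begin{equation}\label{eq:mgf}
\E_te^{\psi_t}\le e^{\eta(f(w^t)+2\beta)},\qquad \E_te^{-\eta\ell_g^t}\le e^{-\eta(L_g(h_t)-\beta)} .
\end{equation}
Therefore $X=\sum_t(\psi_t-\eta f(w^t)-2\eta\beta)$ and $Y_g=\eta\sum_t(L_g(h_t)-\beta-\ell_g^t)$ satisfy $\E e^X\le1$ and $\E e^{Y_g}\le1$. Summing \eqref{eq:update} and using $w_g^{T+1}\le1$ gives $\eta\sum_t\ell_g^t\le\ln G+\sum_t\psi_t$. Consequently
\begin{equation}\label{eq:regret}
\eta T\Lm(\pi)\le\eta\sum_tf(w^t)+3\eta\beta T+\ln G+X+\max_gY_g .
\end{equation}
With probability at least $1-(G+1)e^{-\kappa}\ge1-\delta_0$, all of $X,Y_1,\dots,Y_G$ are at most $\kappa$. Since $f(w^t)\le v$ and $\ln G\le\kappa\le\eta\beta T$, this proves (a).

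For (b), let $\Gamma_t=v-f(w^t)\ge0$. Jensen's inequality gives $\E X\le0$ and $\E\max_gY_g\le\ln G$. Taking expectations in \eqref{eq:regret} and using $v\le\Lm(\pi)$, we find
\begin{equation}\label{eq:gaps}
\eta\sum_{s=1}^T(\E\Gamma_s+2\beta)\le5\eta\beta T+2\ln G\le12\kappa .
\end{equation}
For $s\le t\le T$, equation \eqref{eq:update} gives $\KL(w^s\|w^t)=\sum_{u=s}^{t-1}(\psi_u-\eta\langle w^s,\ell^u\rangle)$. Here $\E_u\psi_u\le\eta(v+2\beta)$ by \eqref{eq:mgf}, and $\E_u\langle w^s,\ell^u\rangle=L_{w^s}(h_u)\ge f(w^s)$. Let $\xi^t$ be the coordinatewise square root of $w^{\min\{t,T\}}$, which is a Euclidean unit vector. Since $\|\sqrt w-\sqrt{w'}\|^2\le\KL(w\|w')$ for probability vectors,
\begin{equation}\label{eq:increment}
\E\|\xi^s-\xi^{s+k}\|^2\le k\,\eta\,(\E\Gamma_s+2\beta)\qquad(1\le s\le T,\ k\ge0).
\end{equation}

Fix a shift $a\in\{0,\dots,2^J-1\}$. For $t\in[T]$ and $0\le j\le J$, let $t_j$ be the least integer that is at least $t$ and congruent to $a$ modulo $2^j$. Then $t_0=t$ and $t_{j+1}\in\{t_j,t_j+2^j\}$. Since $2^J\ge T$, the endpoint $t_J$ takes at most two values as $t$ varies. Apply Cauchy--Schwarz to $\xi_g^t=\xi_g^{t_J}+\sum_{j<J}(\xi_g^{t_j}-\xi_g^{t_{j+1}})$, and bound each maximum over $t$ by a sum over the possible indices. Increments that start after $T$ vanish, so
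\[
\sum_g\max_{t\le T}w_g^t\le(J+1)\Big(2+\sum_{j<J}\ \sum_{s\in[T]:\ s\equiv a\ (\mathrm{mod}\ 2^j)}\|\xi^s-\xi^{s+2^j}\|^2\Big).
\]
Average this over $a$. A given $s$ appears at level $j$ for a fraction $2^{-j}$ of the shifts, which cancels the factor $k=2^j$ in \eqref{eq:increment}. By \eqref{eq:gaps}, the expectation is at most $(J+1)(2+12J\kappa)\le K/4$.
\end{proof}

The two lemmas combine into a guarantee for \textsc{Solve}.

\begin{lemma}\label{lem:solve}
Let $(V,c,r)$ be a local problem with $\ln|V|=\tO(d)$ and $r=O(1)$, and let $\Omega(\eps)\le\alpha\le\min\{r,1\}$. Then $\textsc{Solve}(V,c,r,\alpha)$ draws at most $\tO(Gr/\alpha^2)$ feedback examples. With high probability, its samplers request $\tO((d+G)(r^2/\alpha^2+p/\alpha))$ labels, and if the problem is accurate, its output satisfies $\Lm(\pi)\le\min_{h\in V}\Lm(h)+\alpha$.
\end{lemma}

\begin{proof}
After the sampling step of round $t$ we have $n_g=\lceil N\max_{s\le t}w_g^s\rceil$. So an attempt makes at most $M$ calls to \textsc{Draw}. Also $T=\tO(r/\alpha^2)$, $K=\tO(1)$ and $\Lambda=\tO(d+G)$. The two counts follow, the second from Lemma \ref{lem:sampler}(a).

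Suppose the problem is accurate. Consider one attempt, and let $\mathcal E$ be the event of Lemma \ref{lem:sampler}(b). On $\mathcal E$, by \eqref{eq:decomp} and $w_g^t\le n_g/N$, the objective that defines $h_t$ differs from $L_{w^t}(h)-L_{w^t}(c)$ by at most
\[
8\tau rM/N=16K\tau r=\beta/2
\]
for every $h$. So on $\mathcal E$, every $h_t$ that the attempt chooses satisfies \eqref{eq:br}.

For the analysis, define an auxiliary run. It copies the attempt until the first round in which the attempt aborts or chooses an $h_t$ violating \eqref{eq:br}. From that round on, it plays exact minimizers of $L_{w^t}$. The switch is determined before that round's feedback, so Lemma \ref{lem:game} applies to the auxiliary run. On $\mathcal E$ the two runs agree until an abort, including the weight vector of the aborting round.

Since $G\le M/2$, an abort in round $t$ forces $\sum_g\max_{s\le t}w_g^s>M/(2N)=K$. By Lemma \ref{lem:game}(b) and Markov's inequality, an attempt aborts with probability at most $1/4+\delta_0\le1/2$. Hence all attempts abort with probability at most $\delta_0$. By Lemma \ref{lem:game}(a), the probability that a given attempt finishes with $\Lm(\pi)>v+\alpha$ is at most $2\delta_0$.
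\end{proof}

We turn to the outer layer. Haussler \cite{Hau} showed that, under any probability measure, a subset of $\cH$ with pairwise disagreement above $\gamma\in(0,1]$ has at most $e(d+1)(2e/\gamma)^d$ members. Applying this to $\frac1G\sum_gP_g$ with $\gamma=\eps^\circ/G$ gives $\ln|V_0|=O(d\log(G/\eps))$. By maximality, some $h^\circ\in V_0$ has $\rho(h^\circ,h^*)\le\eps^\circ$. Put $\nu^\circ=\nu+\eps^\circ$, so that $\Lm(h^\circ)\le\nu^\circ$.

\begin{lemma}\label{lem:local}
With high probability, the first loop of Algorithm \ref{alg:main} requests $\tO((d+G)\theta(1+\nu/\eps))$ labels, and $\rho(c,h^*)\le33\nu^\circ$. In particular, $\Lm(c)\le34\nu^\circ$.
\end{lemma}

\begin{proof}
By construction, $c_j\in V_j$, and all of $V_j$ is within $r_j$ of $c_j$. Phase $j$ runs \textsc{Solve} on the distributions obtained from the $D_g$ by setting the label to $c_j(x)$ outside $\Delta(V_j)$. Write $\bar L$ for errors under these distributions. Members of $V_j$ agree with $c_j$ outside $\Delta(V_j)$, so $\bar L_g(h)\le L_g(h)$ for $h\in V_j$.

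Suppose $h^\circ\in V_j$ and $r_j\ge16\nu^\circ$. Then $\bar L^{\max}(c_j)\le\nu^\circ+r_j\le2r_j$, so the local problem is accurate. Lemma \ref{lem:solve} gives $\bar L^{\max}(\pi)\le\nu^\circ+r_j/8$, and therefore
\[
\max_g\E_{h'\sim\pi}\rho_g(h^\circ,h')\le\bar L^{\max}(h^\circ)+\bar L^{\max}(\pi)\le r_j/4 .
\]
The minimizer $c_{j+1}$ obeys the same bound. By the triangle inequality $\rho(c_{j+1},h^\circ)\le r_j/2$, so $h^\circ\in V_{j+1}$.

Let $j^*\le I$ be the first index with $r_{j^*}<16\nu^\circ$. By induction, $h^\circ\in V_j$ for all $j\le j^*$. The sets $V_j$ are nested and have diameter at most $2r_j$. So for every $j$, all of $V_j$ is within $\max\{2r_j,32\nu^\circ\}$ of $h^\circ$. Taking $j=I$ gives $\rho(c,h^*)\le33\nu^\circ$.

By \eqref{eq:theta}, $p_j=\max_gP_g(\Delta(V_j))=O(\theta(r_j+\nu+\eps))$. The counts in Lemma \ref{lem:solve} do not require accuracy, and a feedback example needs a real label with probability at most $p_j$. By \eqref{eq:count}, phase $j$ costs $\tO((d+G)(1+p_j/r_j))$ labels. Finally, $r_j>\eps^\circ$ for $j<I$.
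\end{proof}

\begin{lemma}\label{lem:test}
With high probability, the test ending in line \ref{line:test} requests $\tO(G\theta(1+\nu/\eps))$ labels, and one of the following holds.
\begin{enumerate}
\item[(a)] The algorithm returns $c$ in line \ref{line:test}, and $\Lm(c)\le\nu+\eps$.
\item[(b)] We have $\nu>\eps/100$. After $\tO(G\nu/\eps^2)$ more labels, the algorithm reaches line \ref{line:last} with an accurate local problem $(V,c,r)$ such that $h^\circ\in V$, $\eps\le r=O(\nu)$ and $p=O(\theta\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $B_g(c,2s)\subseteq B_g(h^*,2s+33\nu^\circ)$, inequality \eqref{eq:theta} gives $P_g(R_{g,s})/s=O(\theta(1+\nu/\eps))$. The label count follows from \eqref{eq:count}. By Chernoff bounds, with high probability, $e_{g,s}>0.45s$ whenever $\mu_g(R_{g,s})\ge0.5s$, and $e_{g,s}\le0.45s$ whenever $\mu_g(R_{g,s})\le0.4s$.

Suppose the test passes, and fix $g$. If $\rho_g(c,h^*)\le\eps$, then $L_g(c)\le\nu+\eps$. Otherwise, choose a scale with $s<\rho_g(c,h^*)\le2s$. The set $A=\{h^*\ne c\}$ lies in $R_{g,s}$, so \eqref{eq:decomp} gives
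\[
L_g(h^*)-L_g(c)=P_g(A)-2\mu_g(A)\ge s-2\mu_g(R_{g,s})\ge0 .
\]
Thus (a) holds.

Suppose the test fails. Then $0.4\eps<\Lm(c)\le34(\nu+\eps/1000)$, which forces $\nu>\eps/100$. So computing the $\hat L_g$ costs $\tO(G/\eps)=\tO(G\nu/\eps^2)$ labels. Chernoff bounds give $(L_g(c)-\eps)/2\le\hat L_g\le2L_g(c)+\eps$, and hence
\[
2\Lm(c)+\eps\le r\le8\Lm(c)+7\eps=O(\nu).
\]
The local problem is therefore accurate. It contains $h^\circ$, because $\rho(c,h^\circ)\le\Lm(c)+\nu^\circ\le r$. All of $V$ is within $r+33\nu^\circ=O(\nu)$ of $h^*$, so $p=O(\theta\nu)$ by \eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemmas \ref{lem:local} and \ref{lem:test}. In case (a) of Lemma \ref{lem:test} we are done, and this case must occur when $\nu\le\eps/100$. In case (b), Lemma \ref{lem:solve} gives $\Lm(\pi)\le\nu^\circ+\eps/2\le\nu+\eps$, at a further cost of
\[
\tO\big((d+G)(\nu^2/\eps^2+\theta\nu/\eps)+G\nu/\eps^2\big)
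\]
labels. The term $G\nu^2/\eps^2$ is at most $G\nu/\eps^2$.
\end{proof}

\subsection{Proper Learning Guarantees}

\begin{proof}[Proof of Theorem \ref{thm:proper}]
Only case (b) of Lemma \ref{lem:test} changes. Apply Lemma \ref{lem:sampler} to each group alone, that is, with $G=1$. With high probability, for all $g$ and all $h\in V$,
\[
|\hat\mu_g(h)-\mu_g(A_h)|\le4\tau rM/\lfloor M\rfloor\le8\tau r=\eps/16 .
\]
Since $L_g(c)\le r$ and $\eps\le r$, Bernstein's inequality gives $|\tilde L_g-L_g(c)|\le\eps/8$. By \eqref{eq:decomp}, the objective defining $\hat h$ is within $\eps/4$ of $\Lm$ on all of $V$. Hence $\Lm(\hat h)\le\nu^\circ+\eps/2\le\nu+\eps$.

Each group costs $\tO(d(r^2/\eps^2+p/\eps)+r/\eps^2)$ labels, where $r=O(\nu)$ and $p=O(\theta\nu)$. Add the costs in Lemmas \ref{lem:local} and \ref{lem:test}, and use $d+G\le2Gd$ in the term $(d+G)\theta\nu/\eps$.
\end{proof}

\subsection{Lower Bounds}

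By stopping the learner, we may assume that it never exceeds its label budget. It suffices to give one family for each term, since the largest term is a constant fraction of the sum. If $\bar\nu>\eps/100$, we replace $\bar\nu$ by $\max\{\bar\nu,100\eps\}$, which affects only constants.

In every construction, each group puts mass $O(\bar\theta(\bar\nu+\eps))$ on the points we describe, and the rest on a point $x_\bot$ where all hypotheses predict $-1$. Unless stated otherwise, $D_g(x_\bot,+1)=\bar\nu$. Because $\bar\theta(\bar\nu+\eps)\le1/C$, these are valid distributions, and $-1$ is the better prediction at $x_\bot$. We always have $\nu\ge\bar\nu$, and so
\[
\theta\le\max\big\{1,\ \max_gP_g(\Delta(\cH))/(2\bar\nu+\eps)\big\}=O(\bar\theta).
\]
For admissibility it remains to check the VC-dimension and that $\nu=O(\bar\nu)$. We identify a randomized classifier with its probability $F(x)$ of predicting $+1$.

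The terms involving $d$ come from two gadgets.

\begin{definition}
A \emph{block} is a set of points whose labels depend on a state $\phi\in[m]^d$.
\begin{itemize}
\item A \emph{coin block}, used only when $\bar\nu\ge100\eps$, has $m=2$ and $d$ points of mass $\bar\nu/d$. Identifying $[2]$ with $\{-1,1\}$, point $i$ has label $\phi_i$ with probability $1/2+4\eps/\bar\nu$. We set $n_0=d\bar\nu^2/(100\eps^2)$.
\item A \emph{needle block} has $m\ge8$ and points $[d]\times[m]$, each of mass $4\eps/d$. The points $(i,\phi_i)$ have label $+1$ and the others have label $-1$. We set $n_0=dm/4$.
\end{itemize}
Let $h_\phi$ be the Bayes classifier on the block in state $\phi$. Its error on the block is $e_0=\bar\nu/2-4\eps$ for coins and $e_0=0$ for needles.
\end{definition}

Each $h_\phi$ has at most $d$ positive points, so these classifiers form a class of VC-dimension at most $d$. In state $\phi$, the error of a randomized classifier on the block is $e_0$ plus a fixed multiple of its $\ell_1$ distance from $h_\phi$. In particular, with $\Ham$ denoting Hamming distance, $h_\psi$ has error
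\begin{equation}\label{eq:ham}
e_0+8\eps\,\Ham(\phi,\psi)/d .
\end{equation}

\begin{lemma}\label{lem:block}
Let the state $\phi$ of a block be uniform on $[m]^d$.
\begin{enumerate}
\item[(a)] For every $\psi$, $\Pr(\Ham(\phi,\psi)\le d/4)\le m^{-d/6}$.
\item[(b)] For any strategy making $n$ label queries, the mutual information $\mathcal I$ between $\phi$ and the transcript is at most $(n/n_0)\,d\ln m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ and $\mathrm{kl}$ denote binary entropy and binary relative entropy, in nats. By the Chernoff bound, the probability in (a) is at most $\exp(-d\,\mathrm{kl}(\frac34\|\frac1m))$. For $m=2$, the divergence exceeds $0.13>\frac16\ln2$. For $m\ge8$, it is at least $\frac34\ln m-\ln2\ge\frac16\ln m$.

For (b), condition on the strategy's internal randomness. In a coin block, comparison with uniformly random answers and the chain rule give
\[
\mathcal I\le n\,\mathrm{kl}(\tfrac12+4\eps/\bar\nu\,\|\,\tfrac12)\le64n\eps^2/\bar\nu^2\le(n/n_0)\,d\ln2 .
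\]
In a needle block, the transcript is determined by the $n$ indicators that a query finds a new positive point. A query to a row $\{i\}\times[m]$ that has so far received at most $m/2$ queries does so with conditional probability at most $2/m$. At most $2n/m$ rows receive more than $m/2$ queries, and each row has one positive point. So the indicators have total mean at most $4n/m$. Subadditivity and concavity of entropy give $\mathcal I\le nH(4/m)\le(4n/m)\ln(em/4)\le(4n/m)\ln m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
\emph{The term $G\bar\theta(1+\bar\nu/\eps)$.} Let $m=\lceil8\bar\theta(1+\bar\nu/\eps)\rceil$. Give each group $m$ private points of mass $4\eps$. One of the $Gm$ points, chosen uniformly, has label $+1$, and the others have label $-1$. Let $\cH$ consist of the classifiers that are positive on exactly one of these points. Its VC-dimension is one, and $\nu=\bar\nu$. An $\eps$-optimal $F$ is at least $3/4$ on the positive point and at most $1/4$ on the others, so it identifies that point. With $n$ queries, this has probability at most $(n+1)/(Gm)$. Hence $n=\Omega(Gm)$.

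\emph{The term $G\bar\nu/\eps^2$, for $\bar\nu\ge100\eps$.} Every group puts mass $4\eps$ on a common point $x_0$. Its label is $-1$ in group $1$ and $+1$ in the other groups. The class has two hypotheses, which differ only at $x_0$.

In the null problem, $D_1(x_\bot,+1)=\bar\nu+4\eps$, and $D_g(x_\bot,+1)=\bar\nu$ for $g\ge2$. Then $\nu=\bar\nu+4\eps$, and group $1$ forces every $\eps$-optimal $F$ to have $F(x_0)\le1/4$. For $g\ge2$, alternative $g$ raises $D_g(x_\bot,+1)$ to $\bar\nu+8\eps$. Then $\nu=\bar\nu+8\eps$, and group $g$ forces $F(x_0)\ge3/4$.

So the laws of the learner's run under the null and under alternative $g$ have total variation at least $0.8$. By Pinsker's inequality, their relative entropy is at least one. Only queries to $x_\bot$ in group $g$ contribute to it, and each contributes $O(\eps^2/\bar\nu)$. Under the null, the expected number of such queries is therefore $\Omega(\bar\nu/\eps^2)$. Sum over $g\ge2$.

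\emph{The terms involving $d$.} For $d<12$ they are dominated by the terms above, so let $d\ge12$. Let all groups be identical and contain a single block with a uniform state, and let $\cH=\{h_\psi:\psi\in[m]^d\}$. Then $\nu=\bar\nu+e_0\le2\bar\nu$. If $F$ is $\eps$-optimal, the triangle inequality and \eqref{eq:ham} show that the $h_\psi$ nearest to $F$ on the block has $\Ham(\phi,\psi)\le d/4$. Fano's inequality for approximate recovery, with Lemma \ref{lem:block}, gives
\[
0.9\le\frac{\mathcal I+\ln2}{(d/6)\ln m}\le\frac{6n}{n_0}+\frac12 .
\]
Thus $n\ge n_0/15$. A coin block gives $\Omega(d\bar\nu^2/\eps^2)$. A needle block with $m=\lceil8\bar\theta(1+\bar\nu/\eps)\rceil$ gives $\Omega(d\bar\theta(1+\bar\nu/\eps))$.
\end{proof}

For proper learners, we want it to be hard even to decide whether a block admits a good hypothesis. We arrange this by restricting the hypotheses to a random code. The next lemma is a soft-covering argument in the style of \cite{Cuff}, made uniform over adaptive strategies.

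\begin{lemma}\label{lem:code}
Consider a block with $m\le1/\eps$ and $d\ge C\ln(G/\eps)$, and let $n=\lfloor n_0/1000\rfloor$. There is a list $\mathcal C$ of $\lceil m^{d/12}\rceil$ states with the following property. For every strategy making at most $n$ queries, the laws of its run under a uniform state and under a uniform member of $\mathcal C$ are within $0.2$ in total variation.
\end{lemma}

\begin{proof}
It suffices to consider deterministic strategies making exactly $n$ queries. For a sequence $\omega=(x_i,y_i)_{i\le n}$, let $Q_\phi(\omega)=\prod_i\Pr_\phi(y_i\mid x_i)$. This does not depend on the strategy. The transcript of a given strategy has law $Q_\phi$ restricted to the sequences consistent with that strategy. With $\lambda=m^{d/48}$ and $\phi$ uniform, define
\[
Q(\omega)=\E_\phi Q_\phi(\omega),\qquad Q'(\omega)=\E_\phi\min\{Q_\phi(\omega),\lambda Q(\omega)\} .
\]
Fix a strategy. Under the joint law of $(\phi,\omega)$, the variable $\ln(Q_\phi/Q)$ has mean $\mathcal I$, and its negative part has mean at most $\E[Q/Q_\phi]\le1$. Summing over consistent sequences, and using Markov's inequality and Lemma \ref{lem:block}(b),
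\begin{equation}\label{eq:trunc}
\sum_\omega\big(Q(\omega)-Q'(\omega)\big)\le\Pr(Q_\phi>\lambda Q)\le\frac{\mathcal I+1}{\ln\lambda}\le0.048+\frac{48}{d\ln2}\le0.1 .
\end{equation}

Draw the members of $\mathcal C$ independently and uniformly, and let $Q_{\mathcal C}$ be the average of $Q_\psi$ over $\psi\in\mathcal C$. Fix $\omega$ with $Q(\omega)>0$. Hoeffding's inequality for the variables $\min\{Q_\psi(\omega)/Q(\omega),\lambda\}$ shows that
\[
Q_{\mathcal C}(\omega)\ge Q'(\omega)-0.1\,Q(\omega)
\]
except with probability at most $\exp(-0.02|\mathcal C|/\lambda^2)\le\exp(-0.02\cdot2^{d/24})$. There are at most $(2dm)^n\le(2d/\eps)^{d/\eps^2}$ sequences. Since $d\ge C\ln(G/\eps)$, some $\mathcal C$ satisfies the inequality for all of them. For this $\mathcal C$ and any strategy, \eqref{eq:trunc} gives $\sum_\omega(Q-Q_{\mathcal C})_+\le0.2$, where the sum is again over consistent sequences.
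\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Give each group $k$ private blocks. We use either $k=1$ coin block, or $k=\lfloor\bar\nu/(4\eps)\rfloor$ needle blocks with $m=\lceil8\bar\theta\rceil$. In both cases $m\le1/\eps$, the blocks of a group have total mass $O(\bar\theta\bar\nu)$, and predicting $-1$ on all of them costs at most $\bar\nu$. Give group $g$ also a private point $u_g$ of mass $2\bar\nu$ and label $-1$. The family consists of all assignments of states $\phi_b$ to the $Gk$ blocks $b$.

Take $\mathcal C$ from Lemma \ref{lem:code}. For each block $b$, belonging to group $g$, and each $\psi\in\mathcal C$, let $h_{b,\psi}$ equal $h_\psi$ on $b$, $+1$ at $u_g$, and $-1$ elsewhere. These classifiers form $\cH$. A shattered set must be labeled entirely positive by some hypothesis, so it lies in some $b\cup\{u_g\}$. It cannot contain both $u_g$ and a point of $b$, since a hypothesis that is positive at that point is also positive at $u_g$. Each hypothesis has at most $d$ positive points in $b$, so the VC-dimension is at most $d$.

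The error of $h_{b,\psi}$ is at least $3\bar\nu$ on its own group and at most $2\bar\nu$ on the others. By \eqref{eq:ham},
\[
\Lm(h_{b,\psi})=e_1+8\eps\,\Ham(\phi_b,\psi)/d,\qquad e_1=3\bar\nu+4\eps(k-1)+e_0 .
\]
In particular $\nu\le5\bar\nu$, and the family is admissible.

Suppose a proper learner solves the family with at most $Gk(n+1)/20$ labels, where $n=\lfloor n_0/1000\rfloor$. Let $E_b$ be the event that it makes more than $n$ queries in block $b$ or outputs some $h_{b,\psi}$. When all states are independent and uniform, $\sum_b\Pr(E_b)\le Gk/20+1$. As $Gk\ge2$, some block $b$ has $\Pr(E_b)\le0.55$.

Now draw $\phi_b$ uniformly from $\mathcal C$, and keep the other states independent and uniform. One can decide $E_b$ with at most $n$ queries to $b$, by simulating the other blocks and stopping before an $(n+1)$st query. So Lemma \ref{lem:code} gives $\Pr(E_b)\le0.75$.

On the other hand, we now have $\nu=e_1$. By Lemma \ref{lem:block}(a), the probability that another block's state is within $d/4$ of a member of $\mathcal C$ is at most
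\[
Gk\,|\mathcal C|\,m^{-d/6}\le(2G/\eps)\,2^{-d/12}\le0.01 .
\]
Outside this event, every $\eps$-optimal member of $\cH$ has the form $h_{b,\psi}$. Hence $\Pr(E_b)\ge0.89$, a contradiction.

The learner therefore needs $\Omega(Gkn_0)$ labels. This is $\Omega(Gd\bar\nu^2/\eps^2)$ for coin blocks and $\Omega(Gd\bar\theta\bar\nu/\eps)$ for needle blocks.
\end{proof}

\end{document}
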